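# Learnability in Prediction with Expert Advice under a Memory Constraint via Variation-dependent Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with expert advice is a basic problem of online learning. We study it when the learner has $N$ experts, $T$ rounds and only $S$ bits of memory. The worst-case regret is known to be $\tilde\Theta(\sqrt{NT/S})$, so learning is impossible when $N\ge ST$. Peng and Rubinstein asked how this trade-off changes when the losses are structured. We answer the question in terms of two data complexities: the variation $Q_i$ of the competing expert and the total variation $Q$ of all experts. For the zero-one loss, we prove that the optimal expected regret against an oblivious adversary is
$$\tilde\Theta\Big(1+\sqrt{Q_i}+\min\big\{\sqrt{Q/S},\ \sqrt{NQ_i/S}+N/S\big\}\Big),$$
capped at $T$. Thus polylogarithmic memory suffices for learning when $Q$ is slightly below $T^2$, even if $N\gg T$. For arbitrary bounded losses, we prove the optimal bound $\tilde O(\sqrt{NQ_i/S}+N/S)$. Neither algorithm knows the data complexities. Both follow from one framework, which adapts the deviation-based sampling that Li and Liao used for online kernel selection.

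## 1 Introduction

In prediction with expert advice (PEA), a learner chooses a distribution $p_t$ over $N$ experts in each round $t\in[T]$. It then observes a vector $\ell_t\in[0,1]^N$ and pays $\langle p_t,\ell_t\rangle$. Its regret against expert $i$ is
$$\mathrm{Reg}(i)=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\sum_{t=1}^T\ell_{t,i}.$$

Classical algorithms store a weight for every expert. With $S$ bits, where $\mathrm{polylog}(NT)\le S\le N$, the optimal worst-case regret is $\tilde\Theta(\min\{T,\sqrt{NT/S}\})$ [2, 5]. A small memory therefore turns the usual logarithmic dependence on $N$ into a polynomial one.

In the hard instance, every loss is redrawn in every round. Many sequences are far more regular: few experts may earn anything in a round, or few losses may change between rounds. Peng and Rubinstein [5, Section 1.2] left open the memory–regret trade-off for structured instances, such as those with succinct loss vectors. We measure structure by
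$$Q_i=\sum_{t=1}^T(\ell_{t,i}-\ell_{t-1,i})^2,\qquad Q=\sum_{i=1}^NQ_i,$$
and consider two questions.

- **Q1.** How does the optimal regret depend jointly on $S$, $N$, $Q_i$ and $Q$?
- **Q2.** When does polylogarithmic memory permit learning with far more experts than rounds?

We give a framework and apply it to two types of losses. Our results are as follows, where the upper bounds assume $S\ge\mathrm{polylog}(NT)$.

1. For the zero-one loss, our algorithm satisfies, for every $i$ (Theorem 1),
$$\mathbb E[\mathrm{Reg}(i)]=\tilde O\left(1+\sqrt{Q_i}+\min\left\{\sqrt{\frac QS},\ \sqrt{\frac{NQ_i}S}+\frac NS\right\}\right).\tag{1}$$
2. For losses in $[0,1]$ and $S\le N$, our algorithm satisfies, for every $i$ (Theorem 2),
$$\mathbb E[\mathrm{Reg}(i)]=\tilde O\left(\sqrt{\frac{NQ_i}S}+\frac NS\right).\tag{2}$$
3. Whenever they are below $T$, both bounds are optimal up to logarithmic factors in all their parameters (Theorem 3).

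These results answer **Q1** for the zero-one loss, and settle the dependence on $Q_i$ for bounded losses. Since $Q_i\le T$ and $Q\le NT$, they recover the worst-case rate. The first branch of (1) depends on $N$ only through logarithms. It places the threshold for learnability at $Q\approx ST^2$, which answers **Q2**. It also gives the optimal rate $\tilde\Theta(\sqrt T+\sqrt{sT/S})$ when at most $s$ experts gain in each round.

Our starting point is an idea of Li and Liao [1]. They store an example with a probability that grows with the squared deviation of its gradient from an optimistic estimate. The turnover of their buffer is then governed by the variance of the data, which bypasses a worst-case memory lower bound. We sample *experts* in proportion to their squared deviations from the previous loss vector. We then use a removal rule under which losing a good expert certifies that the learner has gained elsewhere.

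## 2 Related Work

Srinivas et al. [2] introduced PEA with bounded memory and proved the lower bound $\Omega(\sqrt{NT/S})$. After the sublinear-memory algorithms of [3, 4], Peng and Rubinstein [5] matched it up to logarithmic factors. Braverman et al. [6] obtained regret $\tilde O(\sqrt{N|I|})$ on every interval $I$, with polylogarithmic memory and two queries per round. None of these bounds improves on regular data. A related model limits the number of experts to which the learner subscribes [8].

Two earlier results involve the loss $L$ of the best expert. Theorem 3 of [2] gives regret $\tilde O(\sqrt{T(L+1)}+N/S)$. For deterministic binary prediction, the trade-off is of order $NL/S$ [7]. Since $Q_i\le 2L+1$ for the best expert, (2) gives $\tilde O(\sqrt{NL/S}+N/S)$, which has no polynomial dependence on $T$. All these bounds remain polynomial in $N$, so they do not address **Q2**.

Without a memory constraint, variation bounds were developed in [9, 10, 11]. Chen et al. [12] obtained $\tilde O(1+\sqrt{Q_i})$ without knowing $Q_i$. Bubeck et al. [13] bounded bandit regret by the total variance. These algorithms keep $N$ weights.

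We use several known tools:

- multiplicative bets against a benchmark [14, 15] and fixed share [16];
- a second-order penalty on the losses [11];
- geometric pruning, as in smooth histograms [17];
- isolation of a coordinate by hashing, as in $\ell_0$-sampling [18];
- a chain of weak learners, as in online boosting [19].

The device of asking what would have happened had the best expert been sampled comes from [3, 5]. A main difficulty in [5] is that this expert would disturb the rest of the pool. Our removal rule avoids the difficulty because influence passes only from younger entries to older ones. Our lower bound adapts the planted-coordinate instance of [20, 2].

## 3 Problem Setup

Let $N,T\ge2$, $D=\lceil\log_2T\rceil+1$ and $\Lambda=\lceil\log_2(NT)\rceil+1$. The notation $\tilde O$ hides powers of $\log(NT)$. The point mass on expert $j$ is $\delta_j$.

**Definition 1 (Memory budget).** A learner uses $S$ bits if the state that it carries between rounds takes at most $2^S$ values. It chooses $p_t$ from this state and may read $\ell_t$ while computing the next state.

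In particular, $\ell_{t-1}$ is no longer available in round $t$. Our algorithms need only $\tilde O(S)$ real registers within a round. Our lower bound allows unlimited computation within a round and a free random seed.

**Assumption 1.** The vectors $\ell_0,\ldots,\ell_T$ are fixed before the game, and the learner reads $\ell_0$ before round 1.

The convention on $\ell_0$ can be removed by sacrificing the first round, which adds at most 1 to the regret. Write $\Delta_t=\ell_t-\ell_{t-1}$. If $\bar\ell$ is the mean loss vector, then
$$Q=\sum_{t=1}^T\|\Delta_t\|_2^2\le4\sum_{t=0}^T\|\ell_t-\bar\ell\|_2^2 .$$
The last sum is the counterpart of the kernel alignment in [1].

**Definition 2 (Online learnability).** A family of instances with $T\to\infty$ is learnable within a memory budget if some learner obeying the budget has $\max_i\mathbb E[\mathrm{Reg}(i)]\le o(T)$ uniformly over the family.

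## 4 Algorithmic Framework

The learner is a chain of $K$ layers with independent randomness. Starting from $p_t^0=\delta_1$, layer $k$ turns $p^{k-1}_t$ into $p^k_t$. The learner plays $p_t^K$. No information passes backwards, so each layer faces an input sequence that is independent of its own randomness.

We describe one layer, with input $p_t$ and output $p'_t$. An application specifies a rate $\eta$, cost vectors $c_t$, and stakes $\theta_{t,j}\in[0,2]$ that depend only on $p_t$ and $\ell_{t-1}$. Define
$$r_{t,j}=\langle p_t,c_t\rangle-c_{t,j},\qquad \mu_{t,j}=1+\eta\theta_{t,j}r_{t,j},\qquad z_{t,j}=\lfloor T\ln\mu_{t,j}\rfloor/T .$$
Both applications have $|\mu_{t,j}-1|\le1/2$. For an integer parameter $1\le m\le N$, put
$$B=m+D,\qquad \varepsilon=\frac1{2T^3(B+1)},\qquad h=4\ln\frac1\varepsilon .$$
An interval $I$ is a *run* of expert $j$ if $\sum_{t\in I}z_{t,j}\ge h$. During a run, betting on $j$ against the input is profitable.

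### 4.1 Adaptive Sampling

The layer draws $b$ uniformly from $\{0,\ldots,D-1\}$ and divides time into epochs of length $2^b$. Each epoch has $m$ fresh, independent and identically distributed *scouts*. A scout adopts at most one expert and holds it until the epoch ends. Its choice depends only on the losses and its own randomness. The sampling rule is specified in Section 5.

A scout *scores* if its expert has a run within the rounds in which the scout holds it. To detect this, it starts from $y=0$, updates $y\leftarrow\max\{0,y+z_{t,j}\}$, and checks whether $y$ reaches $h$.

The *candidate* $Z_e$ of epoch $e$ is the expert of the lowest-numbered scout that scores. If none scores, $Z_e=\bot$.

### 4.2 Removing Overtaken Experts

The layer keeps a buffer of entries, each consisting of an expert and a count. An entry scores in an epoch if its expert has a run inside that epoch. At the end of epoch $e$, the layer does the following.

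1. It increments the count of every entry that scored.
2. If $Z_e\ne\bot$, it inserts $Z_e$ as the youngest entry, with count 1.
3. It simultaneously removes every entry whose count is at most twice the count of some younger entry.

Let $W$ be the number of epochs in which some scout or entry scores.

**Lemma 1.** *The buffer holds at most $D$ entries after each removal step. Fix the input sequence, $\eta$ and $b$. Suppose that expert $i$ has a run in each of $n$ marked epochs, and that in each marked epoch a single scout either*

- *(i) scores with probability at least $1/4$, or*
- *(ii) scores while holding $i$ with probability at least $11/(mn)$.*

*Then $\mathbb E[W]\ge n/32$.*

Thus it suffices to sample $i$ a constant number of times in expectation over the whole game.

### 4.3 Reduction to Tracking

Scouts and entries occupy slots $1,\ldots,B$ and keep their slots throughout an epoch. Slot 0 represents the input. Let $j(s)$ be the expert held in slot $s$, and set $\nu_{t,s}=\mu_{t,j(s)}$. For slot 0 and for empty slots, set $\nu_{t,s}=1$.

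The layer keeps a distribution $u_t$ on the slots, with $u_{1,s}=\varepsilon$ for $s\ge1$. It outputs the distribution
$$p'_t=p_t+\frac12\sum_{s\text{ occupied}}u_{t,s}\,\theta_{t,j(s)}\,(\delta_{j(s)}-p_t).\tag{3}$$
After the round, it sets
$$v_{t,s}=\frac{u_{t,s}\nu_{t,s}}{\langle u_t,\nu_t\rangle},\qquad u_{t+1,s}=\varepsilon+\varepsilon\left\lfloor\frac{(1-(B+1)\varepsilon)\,v_{t,s}}{\varepsilon}\right\rfloor\quad(s\ge1),\tag{4}$$
and gives the remaining mass to slot 0.

**Lemma 2.** *For every realization,*
$$\sum_{t=1}^T\langle p_t-p'_t,c_t\rangle\ge\frac{hW}{4\eta}-\frac1{2\eta T^2}.$$

## 5 Applications

We now choose the costs, stakes and scouts for two types of losses.

### 5.1 The Zero-One Loss

Let $\ell_t\in\{0,1\}^N$. A *change* is a pair $(t,j)$ with $\Delta_{t,j}\ne0$, so $Q_j$ counts the changes of expert $j$. Each layer draws $a$ uniformly from $\{0,\ldots,D-1\}$, independently of $b$, and uses
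$$\eta=2^{-a}/8,\qquad c_t=\ell_t,\qquad\theta_{t,j}=1+2\eta(1-2\ell_{t-1,j}).$$
A scout for an epoch starting in round $t_0$ acts in one of three ways.

- With probability $1/4$, it adopts a uniformly random expert.
- With probability $1/2$, it adopts a uniformly random member of $A=\{j:\ell_{t_0-1,j}=0\}$, if this set is nonempty.
- With probability $1/4$, it searches for a change.

A searching scout draws $\rho$ uniformly from $\{2^{-1},\ldots,2^{-\Lambda}\}$. For each round $t$, it draws a fresh set $H_t\subseteq[N]$ whose membership indicators are pairwise independent with mean $\rho$. A random affine map over a binary field describes such a set in $O(\Lambda)$ bits. The scout computes
$$\alpha_t=\sum_{j\in H_t}\Delta_{t,j},\qquad\alpha'_t=\sum_{j\in H_t}j\,\Delta_{t,j}.$$
To do so, it draws $H_t$ one round early and stores the two corresponding sums of $\ell_{t-1}$. The first time that $|\alpha_t|=1$ and $\alpha'_t/\alpha_t\in[N]$, it adopts expert $\alpha'_t/\alpha_t$, starting in round $t+1$.

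**Lemma 3.** *Suppose that epoch $e$ contains $Q(e)$ changes, and that $x\ge1$ of them are changes of expert $i$ in rounds up to $t$. Then a scout adopts $i$ by the end of round $t$ with probability at least $x/(32\Lambda Q(e))$.*

Let $\gamma_1=1/(4096D^4)$. We call the chain of $K=\lceil(\ln T)/\gamma_1\rceil$ such layers M-PEA-Z.

**Theorem 1.** *M-PEA-Z uses $O((m+D)D^5\Lambda)$ bits. For every sequence of zero-one losses and every $i$,*
$$\mathbb E[\mathrm{Reg}(i)]=O\left(\Lambda D^2\left(1+\sqrt{Q_i}+\min\left\{\sqrt{\frac{\Lambda Q}m},\ \sqrt{\frac{NQ_i}m}+\frac Nm\right\}\right)\right).$$

Taking the largest $m\le N$ permitted by the budget gives (1). With $m=1$, the regret is $\tilde O(1+\sqrt Q)$. Hence $1+Q\le T^2/\mathrm{polylog}(NT)$ suffices for learning with polylogarithmic memory.

Randomized rounding extends the result to real-valued sparse gains.

**Corollary 1.** *Let $2\le s\le N$ be an integer and $S\ge\mathrm{polylog}(NT)$. Consider losses $\ell_t=\mathbf 1-g_t$ with $g_t\in[0,1]^N$ and $\|g_t\|_1\le s$. The minimax expected regret with $S$ bits is $\tilde\Theta(\min\{T,\sqrt T+\sqrt{sT/S}\})$. The same rate holds under $\|g_t\|_0\le s$.*

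Even with $s$-sparse gains, up to $sT$ experts may gain at some point. Applying [5] to those experts, even if they were known beforehand, would give only $\tilde O(T\sqrt{s/S})$.

### 5.2 Bounded Losses

Now let $\ell_t\in[0,1]^N$. We first round all losses down to multiples of $1/T$. This changes the regret by at most 1 and replaces $Q_i$ by at most $2Q_i+1$.

With real losses, fluctuations of the input also make betting costly. We penalize them and reduce the penalty slightly at every layer. Let $\gamma_2=1/(256D^2)$. The chain has $D$ stages, $a=0,\ldots,D-1$, each with $\lceil(\ln T)/\gamma_2\rceil$ layers. A layer $k$ in stage $a$ uses
$$\eta_k=\frac{2^{-a}}{64D},\qquad\beta_k=32\gamma_2\sum_{k'>k}\eta_{k'},$$
$$c_{t,j}=\ell_{t,j}+\beta_k\Delta_{t,j}^2,\qquad\theta_{t,j}=1+4\eta_k\big(\langle p_t,\ell_{t-1}\rangle-\ell_{t-1,j}\big).$$
Every scout adopts a uniformly random expert at the start of its epoch. The stakes are computable because $p_t$ is supported on expert 1 and the experts held by earlier layers. Their latest losses are stored, with new scouts drawn one round early. We call this algorithm M-PEA-B.

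**Theorem 2.** *M-PEA-B uses $O((m+D)D^4\Lambda)$ bits. For every sequence of losses in $[0,1]$ and every $i$,*
$$\mathbb E[\mathrm{Reg}(i)]=O\left(D\sqrt{\frac{\Lambda NQ_i}m}+\frac{\Lambda D^2N}m\right).$$

The other experts may vary arbitrarily. For $m=N$, the bound recovers the rate $\tilde O(1+\sqrt{Q_i})$ of [12]. We next show that both algorithms are optimal up to logarithmic factors.

**Theorem 3 (Lower bound).** *Let $S\ge1$ and $2\le q\le T$ be integers, and let $\bar Q\ge2q$. For every learner using $S$ bits, there are zero-one losses and an expert $i$ with $Q_i\le q$ and $Q\le\bar Q$ such that*
$$\mathbb E[\mathrm{Reg}(i)]=\Omega\left(\min\left\{T,\ \sqrt q+\min\left\{\sqrt{\frac{\bar Q}S},\ \sqrt{\frac{Nq}S}+\frac NS\right\}\right\}\right).$$

This matches (1), and letting $\bar Q\to\infty$ matches (2). It also shows that learning is impossible when $\bar Q\ge ST^2$ and $N\ge ST$.

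## 6 Conclusion

We determined how variation affects the trade-off between memory and regret in PEA. For the zero-one loss, the quantity $NT$ in the worst-case bound can be replaced by the number of changes in the loss sequence. For bounded losses, $T$ can be replaced by the variation of the competing expert, at an additive cost of $N/S$.

Our guarantees hold in expectation against an oblivious adversary, and we have not optimized constants or logarithmic factors. It remains open whether $\tilde O(1+\sqrt{Q_i}+\sqrt{Q/S})$ is attainable for all real-valued losses.

## Appendix

### A.1 Proof of Lemma 1

List the surviving entries from youngest to oldest. Each count exceeds twice the preceding one, so the $k$-th is at least $2^k-1$. Counts are at most $T$, and hence $k\le D$.

Once the input, $\eta$ and $b$ are fixed, all runs are fixed and the candidates $Z_e$ are independent. Call a marked epoch *easy* if $\Pr[Z_e\ne\bot]\ge1/4$. If at least $n/4$ marked epochs are easy, then $\mathbb E[W]\ge n/16$.

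Otherwise, let $M$ consist of the non-easy epochs among the first $\lceil n/2\rceil$ marked ones. Then $|M|\ge n/4$. For $e\in M$, condition (i) fails, so (ii) holds. Summing over the number of the first scoring scout gives
$$\Pr[Z_e=i]\ge m\cdot\frac34\cdot\frac{11}{mn}\ge\frac8n .$$

Call $e\in M$ *blocked* if, after replacing $Z_e$ by $i$, the entry inserted in epoch $e$ is eventually removed. An entry can be removed only by a younger entry. By induction from the last epoch, the lives of all entries inserted after $e$ depend only on $(Z_f)_{f>e}$. Hence these lives are unaffected by the replacement, and $(Z_f)_{f>e}$ determines whether $e$ is blocked.

**At most $2W$ epochs are blocked.** Suppose that $e$ is blocked, with removal in epoch $f$. The removed entry has a count $c$ at least the number of marked epochs in $[e,f]$. Some younger entry, which is also present in the actual execution, has count at least $c/2$. Therefore at least $c/2$ epochs of $[e,f]$ contribute to $W$.

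Take the first blocked epoch and its interval $[e,f]$, then the first blocked epoch after $f$, and so on. These intervals are disjoint and cover all blocked epochs. Summing over them proves the claim.

**Sampling in an unblocked epoch.** If $e\in M$ is unblocked and $Z_e=i$, then $e$ and all later marked epochs contribute to $W$. This gives $W\ge n/2$. Define
$$Y=\prod_{e\in M\text{ unblocked}}\mathbb I[Z_e\ne i]\exp(8/n).$$
Revealing the candidates in reverse order and using $(1-x)\exp(x)\le1$ shows that $\mathbb E[Y]\le1$.

If $W<n/16$, then at least $n/8$ epochs of $M$ are unblocked and none of them has $Z_e=i$. In that case $Y\ge\exp(1)>2$. By Markov's inequality, $\Pr[W\ge n/16]\ge1/2$. ∎

### A.2 Proof of Lemma 2

Let $\xi=(B+1)\varepsilon=1/(2T^3)$. If (4) were applied to all $B+1$ slots, the values would sum to at most 1. Thus every slot, including slot 0, satisfies
$$u_{t+1,s}\ge\max\{\varepsilon,(1-\xi)v_{t,s}\}.$$

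In each epoch counted by $W$, choose one scoring slot and a run that makes it score. Let $s_t$ be the chosen slot during each of these runs and 0 otherwise, with $s_0=0$. This sequence switches at most $2W$ times. We have
$$u_{1,s_1}\ge(1-\xi)\varepsilon^{\mathbb I[s_1\ne s_0]},\qquad u_{t+1,s_{t+1}}\ge(1-\xi)\varepsilon^{\mathbb I[s_{t+1}\ne s_t]}\,\frac{u_{t,s_t}\nu_{t,s_t}}{\langle u_t,\nu_t\rangle}.$$
Multiplying these inequalities and using $v_{T,s_T}\le1$ gives
$$\sum_t\ln\langle u_t,\nu_t\rangle\ge hW-2W\ln\frac1\varepsilon+T\ln(1-\xi)\ge\frac{hW}2-\frac1{T^2}.$$
By (3), $\langle u_t,\nu_t\rangle=1+2\eta\langle p_t-p'_t,c_t\rangle$. The lemma follows from $\ln(1+x)\le x$. ∎

### A.3 Proof of Lemma 3

Since $1\le Q(e)\le NT$, one of the available values of $\rho$ satisfies $1/(4Q(e))<\rho\le1/(2Q(e))$. The scout searches with this value with probability $1/(4\Lambda)$. Regard $H_\tau$ as drawn for every round of the epoch, and call a change $(\tau,j)$ sampled if $j\in H_\tau$.

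By pairwise independence, a given change is the only sampled change of the epoch with probability at least
$$\rho(1-\rho Q(e))\ge\frac1{8Q(e)}.$$
If this change is $(\tau,i)$, then all earlier values of $\alpha$ vanish, $|\alpha_\tau|=1$, and $\alpha'_\tau/\alpha_\tau=i$. The scout therefore adopts $i$. The events corresponding to the $x$ changes of $i$ are disjoint, so their probabilities add. ∎

### A.4 Proof of Theorem 1

A slot stores an expert, its latest loss, an insertion time, a count, a detector value, a weight and possibly hashing data. The detector value is a multiple of $1/T$, and the weight is a multiple of $\varepsilon$. Each slot therefore needs $O(\Lambda)$ bits. Since $K=O(D^5)$, the memory bound follows.

Fix $i$ and define
$$\psi=\min\left\{19\sqrt{\frac{\Lambda Q}m},\ \sqrt{\frac{44NQ_i}m}+\frac{44N}m\right\},\qquad\kappa=256hD^2\big(1+\sqrt{Q_i}+\psi\big).$$
Consider one layer and condition on all earlier layers. Let $R=\sum_tr_{t,i}$ be the regret of its input. We first prove
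$$R\ge\kappa\quad\Longrightarrow\quad\mathbb E\left[\frac{hW}{4\eta}\right]\ge\gamma_1R.\tag{A1}$$

**Step 1: the multipliers.** Let $\sigma=1-2\ell_{t-1,i}$. Since $\theta_{t,i}^2\le2$, $|r_{t,i}|\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln\mu_{t,i}\ge\eta r_{t,i}+2\eta^2(\sigma r_{t,i}-|r_{t,i}|).$$
If $\ell_{t,i}=0$ then $r_{t,i}\ge0$, and if $\ell_{t,i}=1$ then $r_{t,i}\le0$. Hence $\sigma r_{t,i}=|r_{t,i}|$ unless $i$ changes in round $t$. It follows that
$$\ln\mu_{t,i}\ge\eta r_{t,i}-4\eta^2\Delta_{t,i}^2.\tag{A2}$$

**Step 2: dividing the regret into windows.** Assume $R\ge\kappa$. For $0\le x\le R$, let $t(x)$ be the first $t\ge0$ with $\sum_{\tau\le t}r_{\tau,i}\ge x$. Put
$$I(x,g)=\{t(x)+1,\ldots,t(x+g)\}.$$
The increments are at most 1, so the regret on $I(x,g)$ is at least $g-1$.

Let $g_a=64h2^a$. Call $I(x,g_a)$ *quiet* if $i$ changes at most $16h4^a$ times in it. The least $a^*\ge0$ with $16h4^{a^*}\ge Q_i$ satisfies
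$$g_{a^*}\le64h(1+\sqrt{Q_i})\le R/2.$$
In particular, $a^*\le D-1$.

Start from $x=0$. While $x<R/2$, choose the least $a\ge0$ for which $I(x,g_a)$ is quiet, record this window with level $a$, and increase $x$ by $g_a$. Such an $a\le a^*$ always exists. The recorded windows are disjoint, and their values $g_a$ sum to at least $R/2$.

A window of level $a$ has two halves, $I(x,g_a/2)$ and $I(x+g_a/2,g_a/2)$. They have the following properties.

- **(P1)** At rate $\eta=2^{-a}/8$, both halves are runs of $i$. Indeed, by (A2), the sum of $z_{t,i}$ on either half is at least
$$\eta(g_a/2-1)-4\eta^2\cdot16h4^a-1=3h-\eta-1\ge h.$$
- **(P2)** If $a\ge1$, the first half contains more than $16h4^{a-1}\ge4^a$ changes of $i$. This follows from the minimality of $a$.

**Step 3: marking epochs.** Give a window the type $(a,b)$, where $a$ is its level and $2^b$ is the length of the smallest dyadic block containing it. Some type has $n_1$ windows with $n_1g_a\ge R/(2D^2)$. The windows do not depend on the layer's randomness, so the layer draws this pair $(a,b)$ with probability $D^{-2}$. Condition on this event.

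By Lemma A.1, the $n_1$ windows lie in distinct epochs. Mark the $n=\lceil n_1/2\rceil$ of these epochs with the fewest changes. Then
$$Q(e)\le\frac Qn\ \text{ for every marked }e,\qquad y:=n2^a\ge\frac R{256hD^2}\ge\psi .\tag{A3}$$

**Step 4: the conditions of Lemma 1.**

*Case 1: $y\ge\sqrt{44NQ_i/m}+44N/m$.* If $a=0$, then $n=y\ge44N/m$. If $a\ge1$, then (P2) gives $n4^a\le Q_i$, so
$$n=\frac{y^2}{n4^a}\ge\frac{44N}m.$$
A scout holds $i$ throughout an epoch with probability at least $1/(4N)\ge11/(mn)$. By (P1), condition (ii) holds.

*Case 2: $y\ge19\sqrt{\Lambda Q/m}$.* Fix a marked epoch $e$. If $Q(e)\ge1$, then (A3) gives
$$\frac{4^a}{32\Lambda Q(e)}\ge\frac{y^2}{32\Lambda Qn}\ge\frac{11}{mn}.\tag{A4}$$
Suppose that $i$ changes at least $4^a$ times between the start of the epoch and the end of the first half of its window. A scout that adopts $i$ by then scores on the second half. Lemma 3 and (A4) give condition (ii).

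Otherwise, (P2) forces $a=0$, and $i$ does not change at all in that period. The regret on the first half is positive, so the constant loss of $i$ there is 0. Hence $i\in A$. There are two possibilities.

- If $|A|\le2Q(e)$, a scout adopts $i$ at the start with probability at least $1/(4Q(e))$. By (A4), condition (ii) holds.
- If $|A|>2Q(e)$, more than half of $A$ has no change in the epoch. These experts have the same multipliers as $i$ on the first half, which is therefore a run for them too. Condition (i) holds.

In both cases, Lemma 1 gives $\mathbb E[W]\ge n/32$ for the chosen $(a,b)$. Since $h/(4\eta)=2h2^a$ and $W\ge0$ for every other pair,
$$\mathbb E\left[\frac{hW}{4\eta}\right]\ge\frac{hy}{16D^2}\ge\frac R{4096D^4}.$$
This proves (A1).

**Step 5: combining the layers.** Let $R_k$ be the regret of $(p_t^k)_t$ against $i$. Since $\eta\ge1/(16T)$, the error term in Lemma 2 is at most $8/T$. Whether or not $R_{k-1}\ge\kappa$, Lemma 2 and (A1) give
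$$\mathbb E[R_k\mid\text{layers}<k]\le(1-\gamma_1)R_{k-1}+\gamma_1\kappa+8/T.$$
Using $R_0\le T$, we obtain
$$\mathbb E[R_K]\le1+\kappa+\frac8{\gamma_1T}=\kappa+O(1).$$
Finally, $h=O(\Lambda)$. ∎

### A.5 Proof of Corollary 1

For each $t$, draw a fresh uniform $U_t\in(0,1)$ and give M-PEA-Z the losses $\ell'_{t,j}=\mathbb I[\ell_{t,j}>U_t]$. Since $p_t$ is independent of $U_t$, the expected regret against any fixed expert is unchanged.

A change requires a zero loss in one of two consecutive rounds. The expected number of zero losses in a round is $\|g_t\|_1\le s$. The rounded sequence thus has expected total variation at most $2sT$, and each expert has variation at most $T$. Apply Theorem 1 conditionally on the thresholds, and then Jensen's inequality.

The lower bound follows from Lemma A.2 with $n=T$, using part (a), and part (b) with $k=s$. These instances have $s$-sparse gains. ∎

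### A.6 Proof of Theorem 2

There are $K=O(D^4)$ layers, so the memory bound follows as in A.4. We work with the rounded losses.

Each stage has at most $D/\gamma_2$ layers, and the rates halve between stages. Hence $\beta_k\le64D\eta_k\le1$ for $k\ge1$. The same formula defines $\beta_0\le1$, and $\beta_K=0$.

**Step 1: one layer.** Condition on the layers before $k$, write $\eta=\eta_k$, and let $X=\sum_t\ln\mu_{t,i}$. Cut $[T]$ whenever the sum of $z_{t,i}$ since the last cut reaches $h$. Each completed piece is a run with sum less than $2h$, and the final piece has sum less than $h$. Since $X\le1+\sum_tz_{t,i}$, there are at least $X/(2h)-1$ disjoint runs.

By Lemma A.1, for some $b$ there are $n\ge(X/(2h)-1)/D$ epochs containing a run of $i$. Lemma 1 applies if $n\ge11N/m$. Therefore, in all cases,
$$\mathbb E[W]\ge\frac{n-11N/m}{32D}.$$
With $\kappa'=24hDN/m$ and $\zeta_k=1/(2\eta_kT^2)$, Lemma 2 yields
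$$\mathbb E\sum_t\langle p_t-p'_t,c_t\rangle\ge\frac{\gamma_2}{\eta}(X-\kappa')-\zeta_k.\tag{A5}$$

**Step 2: the multipliers.** Write $r=r_{t,i}$ and $\hat r=\langle p_t,\ell_{t-1}\rangle-\ell_{t-1,i}$. We have $|r|\le2$ and $\theta_{t,i}^2\le2$, so
$$\ln\mu_{t,i}\ge\eta r+\eta^2(4r\hat r-2r^2)\ge\eta r-2\eta^2(r-\hat r)^2.$$
Moreover, $|c_{t,j}-\ell_{t-1,j}|\le2|\Delta_{t,j}|$. By Jensen's inequality,
$$\ln\mu_{t,i}\ge\eta r_{t,i}-16\eta^2\Big(\sum_jp_{t,j}\Delta_{t,j}^2+\Delta_{t,i}^2\Big).\tag{A6}$$

**Step 3: combining the layers.** Let $\bar R_k$ be the expected regret of layer $k$ against $i$, and define
$$V_k=\mathbb E\sum_{t,j}p^k_{t,j}\Delta_{t,j}^2,\qquad\Phi_k=\bar R_k+\beta_kV_k\le2T.$$
Substituting (A6) into (A5) and taking expectations gives
$$\Phi_k\le(1-\gamma_2)(\bar R_{k-1}+\beta_kV_{k-1})+16\gamma_2\eta_kV_{k-1}+\gamma_2\Big((\beta_k+16\eta_k)Q_i+\frac{\kappa'}{\eta_k}\Big)+\zeta_k.$$
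Since $\beta_{k-1}-\beta_k=32\gamma_2\eta_k$ and $\gamma_2\le1/2$, the reduction of the penalty pays for the second term. Thus
$$\Phi_k\le(1-\gamma_2)\Phi_{k-1}+\gamma_2\Big(80D\eta_kQ_i+\frac{\kappa'}{\eta_k}\Big)+\zeta_k.\tag{A7}$$
Lemma 2 with $W\ge0$ also gives $\Phi_k\le\Phi_{k-1}+\zeta_k$. The errors satisfy $\sum_k\zeta_k=O(D^5/T)=O(1)$.

Fix a stage with rate $\eta$. Apply (A7) throughout that stage and the last inequality afterwards. This gives
$$\bar R_K=\Phi_K\le80D\eta Q_i+\kappa'/\eta+O(1).$$
Because $Q_i\le T$, some stage has a rate within a factor 2 of $\min\{1/(64D),\sqrt{\kappa'/(DQ_i)}\}$. Hence $\bar R_K=O(\sqrt{D\kappa'Q_i}+D\kappa')$, as claimed. ∎

### A.7 Proof of Theorem 3

We apply Lemma A.2 three times.

First, part (a) with $n=\lfloor q/2\rfloor$ gives regret $\Omega(\sqrt q)$. This instance has $Q_i\le q$ and $Q\le2q\le\bar Q$.

Second, let
$$n=\left\lfloor\min\left\{T,\ \frac N{128S},\ \sqrt{\frac{\bar Q}{256S}}\right\}\right\rfloor,\qquad k=128Sn.$$
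If $n\ge1$, part (b) gives regret at least $n/8$, with $Q_i=0$ and $Q\le2kn\le\bar Q$. If $n=0$, the first instance already gives a positive constant. We obtain the lower bound $\Omega(\min\{T,N/S,\sqrt{\bar Q/S}\})$. When $N/S\ge q$, we have $\sqrt{Nq/S}\le N/S$, so these two bounds prove the theorem.

Finally, suppose that $N/S<q$. Take $n=\lfloor q/2\rfloor$ and $k=\min\{N,\lfloor\bar Q/q\rfloor\}\ge2$. The variation constraints hold and $k<128Sn$. Part (b) gives regret $\Omega(\sqrt{\min\{Nq,\bar Q\}/S})$. Since $N/S\le\sqrt{Nq/S}$, this and the first bound complete the proof. ∎

### A.8 Auxiliary Lemmas

A *dyadic block* is a set $\{(j-1)2^b+1,\ldots,j2^b\}$ with $j\ge1$ and $0\le b\le D-1$.

**Lemma A.1.** *Two disjoint nonempty intervals in $[T]$ have different smallest enclosing dyadic blocks.*

*Proof.* If the smallest enclosing block is a singleton, the interval equals it. Otherwise the interval meets both halves of the block, so it contains both middle points. In either case, two intervals with the same block intersect. ∎

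**Lemma A.2.** *Let $2\le k\le N$ and $1\le n\le T$. Consider zero-one sequences in which experts $j>k$ always have loss 1, and experts $j\le k$ have loss 0 outside rounds $1,\ldots,n$. Then $Q_j\le2n$ for $j\le k$, and $Q\le2kn$. For every learner using $S$ bits, the following hold.*

- *(a) For $k=2$, some such sequence and some $i\le2$ have $\mathbb E[\mathrm{Reg}(i)]=\Omega(\sqrt n)$.*
- *(b) Let $\rho=\min\{1,\sqrt{k/(128Sn)}\}$. Some such sequence and some $i\le k$ have $\mathbb E[\mathrm{Reg}(i)]\ge\rho n/8$. If $\rho=1$, we may also require $Q_i=0$.*

*Proof.* The variation bounds hold because changes occur only in rounds $1,\ldots,n+1$. Rounds after $n$ contribute nonnegative regret against every $i\le k$. By averaging, it suffices to exhibit distributions over sequences on which every deterministic learner has the stated regret.

For (a), use independent fair bits. The learner's expected loss in the first $n$ rounds is at least $n/2$. The smaller of two independent $\mathrm{Binomial}(n,1/2)$ variables has expectation $n/2-\Omega(\sqrt n)$.

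For (b), write $\ell_{t,j}=(1-\sigma_{t,j})/2$ for $t\in[n]$ and $j\le k$. Under $P_0$, the signs $\sigma_{t,j}$ are independent and uniform. Under $P_i$, the signs of expert $i$ have mean $\rho$ instead. Let $M_t$ be the state after round $t$, and put
$$x_{t,i}=\rho\,\mathbb E_0[\sigma_{t,i}\mid M_1,\ldots,M_t],\qquad w_i=\sum_t\mathbb E_0[x_{t,i}^2].$$
The likelihood ratio of $(M_1,\ldots,M_n)$ under $P_i$ and $P_0$ is $\prod_t(1+x_{t,i})$. Under $P_0$, the $x_{t,i}$ are martingale differences. Pinsker's inequality and independence of the signs give
$$\sum_{i\le k}\mathbb E_0[x_{t,i}^2]\le2\rho^2\sum_{i\le k}I(\sigma_{t,i};M_t\mid M_{<t})\le2\rho^2I(\sigma_t;M_t\mid M_{<t})\le2\rho^2S.$$
Hence the average of the $w_i$ is at most $1/64$.

For any numbers $x_t\in[-1,1]$,
$$1-\prod_t(1+x_t)\le\Big|\sum_tx_t\Big|+4\sum_tx_t^2 .$$
This is trivial if some $|x_t|>1/2$. Otherwise it follows from $1-y\le-\ln y$ and $\ln(1+x)\ge x-x^2$.

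The total variation distance between the two laws of the states is therefore at most $\sqrt{w_i}+4w_i$. Its average over $i$ is at most $3/16$. Since $p_t$ is a function of $M_{t-1}$,
$$\frac1k\sum_{i\le k}\mathbb E_i[p_{t,i}]\le\frac1k+\frac3{16}\le\frac34 .$$
Under $P_i$, the expected regret in round $t\le n$ is at least $(\rho/2)(1-\mathbb E_i[p_{t,i}])$. Averaging over $i$ and summing over $t$ gives $\rho n/8$. When $\rho=1$, expert $i$ always has loss 0 under $P_i$, so $Q_i=0$. ∎
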